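\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\title{Multiple testing with bounded error in polynomial expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ hypotheses are assessed with permutation or bootstrap tests, and the decisions of a step-up or step-down procedure on the exact p-values are to be reproduced with a bounded probability of error. Plain Monte Carlo simulation is known to need an infinite expected runtime for this task, and exact p-values are \#P-hard to compute. This article shows that all $m$ decisions can nevertheless be obtained in polynomial expected time, under arbitrary dependence, if the p-values do not concentrate at the thresholds. The result covers linear statistics, maxima of a fixed number of them, and studentised statistics such as Welch's $t$ and the bootstrap-$t$. For linear statistics no error has to be allowed, and after a slight randomisation of the level the expected runtime is nearly linear in $m$ for every data set. The proofs use estimators of a p-value whose cost for accuracy $\delta$ grows like $\delta^{-1}$ or less, in place of $\delta^{-2}$, whatever the data. The Monte Carlo rate is also improved for all quadratic statistics.
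\end{abstract}

\textit{Keywords:} approximate counting; bootstrap; bounded error; expected runtime; multiple testing; permutation test.

\section{Introduction}
\label{sec:intro}
Let $p_1,\ldots,p_m$ be the exact p-values of $m$ permutation or bootstrap tests. Each is an average over exponentially many resamples and is usually estimated by simulation. The algorithms of \cite{Gandy2009} and \cite{GandyHahn2014,GandyHahn2016} keep simulating until, with a prescribed probability, their decisions agree with those based on the exact p-values.

This guarantee is expensive. When the p-values are random, a single decision takes infinite expected time \citep{Gandy2009}. \cite{Hahn2018} showed that for the Bonferroni correction and independent p-values the expectation becomes finite if two hypotheses may stay undecided. He also showed that for step-up and step-down procedures, such as those of \cite{BH1995} and \cite{Holm1979}, it is infinite even for the first decision. Faster methods therefore change the target. They use a different test \citep{Besag1991,Fischer2024}, allow an ambiguous answer near a threshold \citep{GandyHahnDing2020}, or reproduce the result of a fixed number of simulations \citep{Zhang2019}.

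This article keeps the original target and shows that it can be reached for many of the tests in common use. The negative results concern algorithms that see the test statistic only through simulated exceedances, whereas the algorithms below use its form. There are three main results.
\begin{enumerate}
\item All decisions of any step-up or step-down procedure can be computed with bounded error in polynomial expected time, for linear, max-type and studentised statistics (Theorem~\ref{thm:main}).
\item For these statistics and for all quadratic statistics, a p-value can be approximated at a rate polynomially better than the Monte Carlo rate, with no assumption on the data (Theorem~\ref{thm:approx}).
\item For linear statistics and a slightly randomised level, the exact rejection set can be computed in expected time nearly linear in $m$, for every data set (Theorem~\ref{thm:linear}).
\end{enumerate}
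Theorem~\ref{thm:moments} adds lower bounds. For monotone recursions, a class containing the linear statistics, it identifies exactly which moments of the runtime can be made polynomial.

The closest earlier algorithms concern linear statistics. Dynamic programming and Fourier inversion are polynomial for small integer scores \citep{Pagano1983}, but exponential in the number of digits of the data. The deterministic schemes for counting knapsack solutions of \cite{GKM2010} and \cite{SVV2012} have a cost nearly linear in $1/\delta$, where $\delta$ is the accuracy. \cite{Chen2026} obtain additive accuracy $\delta$ for a sum of $n$ terms in randomised time nearly linear in $n+1/\delta$. The deterministic routine used here is that of \cite{GKM2010}, and only its consequences for testing are new. For several sums, their scheme has a high polynomial degree in $1/\delta$, and the randomised scheme of \cite{Dyer2003} has the Monte Carlo rate. The other rates in Theorem~\ref{thm:approx} appear to be new. The sources of the ideas behind them are given after that theorem.

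\subsection{The cost of a single decision}
\label{sec:single}
Let one p-value $p$ be compared to a threshold $\alpha$, and suppose its density is bounded above and away from zero near $\alpha$. The bound of \cite{Wald1945} shows that order $(p-\alpha)^{-2}$ simulations are needed, and this function is not integrable.

Now suppose that accuracy $\delta$ can be had at cost $\delta^{-\kappa}$. If there are $M$ equally likely resamples, an accuracy below $1/M$ reveals the p-value exactly. Refining until the decision is clear then has an expected cost of order
\[
\int_{1/M}^1 x^{-\kappa}\,dx .
\]
Since $M$ is exponential in the sample size, this is polynomial precisely when $\kappa\le1$. A similar calculation appears in the smoothed analysis of optimisation problems \citep{Beier2006}. The task is thus to reach $\kappa\le1$, with no loss in the exponent and down to exponentially small $\delta$.

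A polynomial bound in the worst case cannot be expected. For the sign-flip test on the data $(w_1,\ldots,w_{n-1},-c)$ with positive $w_k$ and $c$, the number $2^np-1$ counts the subsets of the $w_k$ whose sum is at most $c$. This count is \#P-hard, and it can be recovered from test decisions by bisection on $\alpha$.

\section{All decisions in polynomial expected time}
\label{sec:main}
Fix thresholds $0<\alpha_1\le\cdots\le\alpha_m<1$. A step-up procedure finds the largest $k$ with $p_{(k)}\le\alpha_k$. A step-down procedure finds the largest $k$ with $p_{(j)}\le\alpha_j$ for all $j\le k$. Both reject $h(p)=\{i:p_i\le\alpha_k\}$, or nothing if there is no such $k$. Three properties follow from the definitions \citep[cf.][]{GandyHahn2016}. The set $h(p)$ depends only on which of the inequalities $p_i\le\alpha_j$ hold. It can only shrink when p-values increase. It is unchanged when rejected p-values are lowered and non-rejected ones are raised.

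Consider one hypothesis and fix the data. A resample is represented as a path $(Z_1,\ldots,Z_n)$ of a finite Markov chain with a fixed start $Z_0$ and known transition probabilities $P_k(z,z')$. For sign flips or the bootstrap, $Z_k$ is the $k$th sign or the $k$th index drawn. For permutations among a fixed number of groups, $Z_k$ records the label of observation $k$ and the group sizes so far. Write $\QQ$ for the law of the path, $T$ for the resampled statistic and $t$ for the observed one. The p-value is
\begin{equation}
\label{eq:p}
p=(1-V)\,\QQ(T>t)+V\,\QQ(T\ge t),
\end{equation}
where $V=1$ for the usual test. For the randomised test, $V$ is uniform on $[0,1]$ and is regarded as part of the data.

All path probabilities are assumed to be multiples of $1/M$ for a known integer $M\ge2$. Let $N\ge2$ bound $n$, the number of states and $\log_2M$. In the examples above $N$ is polynomial in the sample size. The same non-random $M$ and $N$ serve for all hypotheses.

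\begin{condition}
\label{cond:stat}
Each statistic is of one of the following types. Here $S=\sum_{k=1}^na_k(Z_{k-1},Z_k)\in\R^d$ for given $a_k$ and a fixed $d$.
\begin{enumerate}
\item[(A)] $T=S$ with $d=1$. More generally, $T=S_n$ for a recursion $S_0=0$, $S_k=\varphi_k(S_{k-1},Z_{k-1},Z_k)$ on the integers in $[-2^N,2^N]$, with each $\varphi_k$ non-decreasing in its first argument.
\item[(B)] $T$ is the largest coordinate of $S$.
\item[(C)] The events $T>t$ and $T\ge t$ are given as Boolean combinations of a fixed number of polynomial inequalities in $S$ of fixed degree.
\item[(D)] $T=\sum_{k\le l}a_{kl}(Z_k,Z_l)$ for given integers $a_{kl}(z,z')$ in $[-2^N,2^N]$.
\end{enumerate}
\end{condition}

\begin{condition}
\label{cond:p}
There is a $U$ such that $\PP(|p_i-\alpha_k|\le\delta)\le U\delta$ for all $i$, $k$ and all $\delta\ge1/M$.
\end{condition}

Condition~\ref{cond:p} concerns only marginal distributions. The algorithm does not need to know $U$.

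The runtime $\tau$ counts arithmetic operations, roundings, comparisons, uniform random draws and evaluations of the $\varphi_k$. As usual in computational geometry, solving polynomial equations of fixed degree counts as one operation. The notation $\poly(N)$ stands for a polynomial that depends only on the fixed quantities in Condition~\ref{cond:stat}.

\begin{theorem}
\label{thm:main}
Let $h$ be any step-up or step-down procedure and let $\epsilon\in(0,1)$. Suppose each statistic is of type (A), of type (B), or of type (C) with $d\le2$. There is an algorithm which, for every data set, returns $h(p)$ with probability at least $1-\epsilon$. Under Condition~\ref{cond:p},
\[
\E(\tau)\le\poly(N)\,U\,m^2\log(2m/\epsilon).
\]
If all statistics are of type (A), a deterministic algorithm always returns $h(p)$ and satisfies the same bound with $\log(2m)$ in place of $\log(2m/\epsilon)$.
\end{theorem}

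Theorem~\ref{thm:main} rests on the next result. In it, $\omega\in[2,3)$ is any fixed number such that $K\times K$ matrices can be multiplied in $O(K^\omega)$ operations. For instance, $\omega=2.38$ is admissible \citep{CW1990} and gives $1+\omega/3<1.8$.

\begin{theorem}
\label{thm:approx}
Assume Condition~\ref{cond:stat} and let $\pi$ be $\QQ(T>t)$ or $\QQ(T\ge t)$. For all data, all $\delta\in[1/(4M),1]$ and all $\rho\in(0,1)$, an interval of length at most $\delta$ that contains $\pi$ with probability at least $1-\rho$ can be computed in time $\poly(N)\,\delta^{-\kappa}\log(2/\rho)$, where $\kappa$ is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
type & (A) & (B) & (C), $d\le2$ & (C), $d\ge3$ & (D)\\ \hline
$\kappa$ & $2/3$ & $1$ & $1$ & $2-2/(d+2)$ & $1+\omega/3$
\end{tabular}
\end{center}
For type (A), an interval $[l,(1+\delta)l]$ containing $\pi$ can also be computed deterministically in time $\poly(N)/\delta$.
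\end{theorem}

All proofs are in the Appendix. Theorem~\ref{thm:approx} uses three constructions.

For type (A), the tables of \cite{GKM2010} define an importance sampler whose weights are almost constant. Importance sampling for exact tests goes back to \cite{Mehta1988}. The resulting rate is the one found by \cite{Novak1992} for integrating a single monotone function.

For type (C), a particle system is resampled within strata that are cut out by random continuations of the path. Related schemes order the particles by position \citep{LEcuyer2008,Li2020}. The variance bound of \cite{Li2020} has the same exponent as the one here, but requires Lipschitz integrands. The random strata remove the need for any such regularity.

For types (B) and (D), martingale control variates \citep[cf.][]{Henderson2002} turn $LK$ resamples into $K^L$ pairwise uncorrelated estimates. This differs from product-form estimators \citep{Kuntz2022}, whose variance generally stays of order $1/K$. The estimates are then added up without being listed, by the splitting techniques of \cite{Horowitz1974} and \cite{Williams2005}.

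The algorithm of Theorem~\ref{thm:main} is as follows. Put $J=\lceil\log_2M\rceil+1$ and $\rho=\epsilon/(2mJM)$. Initially all hypotheses are active. At stage $j=1,\ldots,J$, do the following for each active $i$.
\begin{enumerate}
\item Compute intervals for the two probabilities in \eqref{eq:p}, with accuracy $\delta=2^{-j}$ and risk $\rho$.
\item If $j=J$, replace each interval by the unique multiple of $1/M$ in it. If there is none, stop with an arbitrary answer.
\item Combine the two intervals by \eqref{eq:p} into an interval $[l_i,u_i]$ for $p_i$. Keep $i$ active if and only if $l_i\le\alpha_k<u_i$ for some $k$.
\end{enumerate}
When no hypothesis is active, return $h(u_1,\ldots,u_m)$.

Condition~\ref{cond:stat} covers the following tests.
\begin{enumerate}
\item Type (A) contains the Fisher--Pitman two-sample test, the sign-flip test, the bootstrap of a mean, two-sample linear rank tests, and the two-sample Cram\'er--von Mises and Anderson--Darling tests. It also contains the exact $\chi^2$ and Fisher tests for tables with a fixed number of rows, where the state is the vector of remaining row totals. A two-sided test is treated by adding two tail probabilities.
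\item Type (B) contains the range of a fixed number of group means, and the largest of a fixed number of linear contrasts or rank statistics.
\item Type (C) with $d=2$ contains the permutation test with Welch's $t$, which is determined by the sum and the sum of squares of the first group. It also contains the one-sample bootstrap-$t$, the three-group permutation $F$ test and the bivariate Hotelling permutation test.
\item Type (D) contains two-sample permutation tests based on the maximum mean discrepancy or the energy distance, with kernel values stored to $N$ bits.
\end{enumerate}

Condition~\ref{cond:p} holds in the following situations.
\begin{enumerate}
\item It holds if $p_i$ has a bounded density, which is the assumption of \citet[Theorem~1]{Hahn2018}.
\item Under the null hypothesis of a permutation or sign-flip test, the randomised p-value is uniform on $[0,1]$. If the $M$ resamples give no ties, the usual p-value is uniform on $\{1/M,\ldots,1\}$. In both cases $U=3$, whatever the distribution of the data.
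\item In the same two cases, consider an alternative whose likelihood ratio, given the orbit of the data, is non-decreasing in $T$. An example is a Gaussian shift of any size in the direction of a one-sided Fisher--Pitman test. Then $p_i$ has a non-increasing density with respect to its null law. This density is at most $1/x$ at $x$, so $U=6/\alpha_1$.
\item For arbitrary data, multiply all thresholds by one independent factor, uniform on $[1-\eta,1]$. Then the condition holds for the new thresholds with $U=2/(\eta\alpha_1)$.
\end{enumerate}
In particular, Theorem~\ref{thm:main} applies to independent uniform p-values. In that setting, by \citet[Section~3]{Hahn2018}, plain simulation cannot guarantee one Benjamini--Hochberg decision in finite expected time.

\section{Extension to arbitrary data and to other moments}
\label{sec:extension}
The factor $m^2$ in Theorem~\ref{thm:main} arises because each p-value is compared to all thresholds. For type (A), the next result removes one factor $m$, together with all distributional assumptions.

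\begin{theorem}
\label{thm:linear}
Let all statistics be of type (A), and let $\lambda$ be uniform on $[1-\eta,1]$ for some $\eta\in(0,1)$. For any step-up or step-down procedure with thresholds $\lambda\alpha_1,\ldots,\lambda\alpha_m$, there is an algorithm that always returns the exact rejection set. For every fixed data set, its expected runtime over $\lambda$ is at most
\[
\poly(N)\,m\,(\eta^{-1}+\log m).
\]
\end{theorem}

For example, the output can be the exact Benjamini--Hochberg result at a level drawn in advance from $[0.0495,0.05]$. By comparison, suppose the final threshold is of constant size and one rejected p-value lies within $1/m$ of it. Wald's bound then already forces plain simulation to use order $m^2$ draws.

The last theorem describes how heavy the tail of the runtime has to be.

\begin{theorem}
\label{thm:moments}
(a) Assume Conditions~\ref{cond:stat} and~\ref{cond:p}, and let $\kappa$ be the largest exponent in Theorem~\ref{thm:approx} among the $m$ statistics. The algorithm of Section~\ref{sec:main} errs with probability at most $\epsilon$, and $\E(\tau^{1/\kappa})$ is at most $U$ times a polynomial in $N$, $m$ and $\log(1/\epsilon)$.

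(b) Let $m=1$ and fix $\alpha,\epsilon\in(0,1/2)$ and $r>0$. In each case below there is a $c>0$ with the following property. For every large power of two $K$, there is a random test with $N=O(\log K)$ and a uniform p-value on which every algorithm deciding whether $p\le\alpha$ has $\E(\tau^r)\ge cK^{r-r_0}$.
\begin{enumerate}
\item[(i)] $r_0=1/2$ if $T$ is arbitrary and accessible only through evaluations, and the error probability is at most $\epsilon$ on every input.
\item[(ii)] $r_0=1$ if $T$ is of type (A), the $\varphi_k$ are accessible only through evaluations, and no error is allowed.
\item[(iii)] $r_0=3/2$ in the setting of (ii), if an error probability of at most $\epsilon$ is allowed on every input.
\end{enumerate}
\end{theorem}

For monotone recursions, therefore, the moments of the runtime can be made polynomial exactly up to order $1$ without error, and exactly up to order $3/2$ with bounded error. It follows that the exponent $2/3$ is optimal for this class. Without structure, no moment of order above $1/2$ is polynomial, and all four types in Condition~\ref{cond:stat} pass this limit.

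\section{Conclusions}
\label{sec:conclusions}
For linear, max-type and studentised statistics, a guarantee on all decisions is compatible with a polynomial expected runtime. No hypothesis has to stay undecided, the p-values may be dependent, and step-up and step-down procedures are included.

These are complexity results. The polynomials in $N$ have not been optimised, and no claim is made about speed at practical sample sizes. The lower bounds concern access through evaluations, so they do not exclude better exponents for explicitly given sums. For type (C) with $d\ge3$ and for type (D), the Monte Carlo rate is improved, but a polynomial expected runtime remains open. It also remains open for the permutation test of a correlation between two continuous variables, whose natural chain has exponentially many states.

\appendix
\section{Appendix}
For the randomised statements of Theorem~\ref{thm:approx}, it suffices to construct an unbiased estimator of $\pi$ with variance at most $\delta^2/16$ in time $\poly(N)\delta^{-\kappa}$. By Chebyshev's inequality, such an estimator is within $\delta/2$ of $\pi$ with probability at least $3/4$. The median of $O(\log(2/\rho))$ independent copies is then within $\delta/2$ with probability at least $1-\rho$. Since $\log(1/\delta)=O(N)$, logarithmic factors are absorbed into $\poly(N)$. States that cannot be reached at a given step are discarded.

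\subsection{Auxiliary lemmas}
Lemmas~\ref{lem:A}, \ref{lem:C} and~\ref{lem:BD} together prove Theorem~\ref{thm:approx}.

\begin{lemma}
\label{lem:A}
Theorem~\ref{thm:approx} holds for type (A).
\end{lemma}
\begin{proof}
Take $\pi=\QQ(T\ge t)$; the strict inequality is treated in the same way. For a real sum, set $\varphi_k(s,z,z')=s+a_k(z,z')$. Let $g_k(z,s)$ be the probability that $T\ge t$ when the recursion is continued from $(Z_k,S_k)=(z,s)$.

Given $\beta\in(0,1]$, let $\ell$ be the least integer with $2^\ell\ge2n/\beta$, so that $(1+2^{-\ell})^n\le1+\beta$. Put $G_n=g_n$. For $k=n,\ldots,1$ define
\[
H_{k-1}(z,s)=\sum_{z'}P_k(z,z')\,G_k\big(z',\varphi_k(s,z,z')\big),
\]
and let $G_{k-1}$ be $H_{k-1}$ rounded down to $\ell+1$ significant binary digits. By induction, $G_k$ is non-decreasing in $s$, and for $k<n$,
\begin{equation}
\label{eq:round}
G_k\le H_k\le(1+2^{-\ell})G_k,\qquad G_k\le g_k\le(1+2^{-\ell})^{n-k}G_k .
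\end{equation}
A continuation of positive probability has probability at least $1/M$. The positive values of $G_k$ thus lie in $[1/(2M),1]$, and $G_k(z,\cdot)$ has $O(N2^\ell)$ jumps. Given the tables for $G_{k+1}$, each jump is found by bisection in time $\poly(N,\ell)$. For a real sum, one searches among the translated jumps of $G_{k+1}$. Hence all tables cost $\poly(N,\ell)/\beta$. Writing $G=G_0(Z_0,0)$, we have $G\le\pi\le(1+\beta)G$. The choice $\beta=\delta$ proves the deterministic statement.

If $G=0$ then $\pi=0$. Otherwise simulate a path that moves from $(z,s)$ to the state $z'$ at step $k$ with probability
\[
P_k(z,z')\,G_k\big(z',\varphi_k(s,z,z')\big)\big/H_{k-1}(z,s).
\]
By \eqref{eq:round}, $G_k$ and $g_k$ have the same support. The possible paths are therefore exactly those with positive $\QQ$-probability and $T\ge t$, and they end with $G_n=1$. The importance weight
\[
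W=\prod_{k=1}^n\frac{H_{k-1}(Z_{k-1},S_{k-1})}{G_k(Z_k,S_k)}
=G\prod_{k=0}^{n-1}\frac{H_k(Z_k,S_k)}{G_k(Z_k,S_k)}
\]
has mean $\pi$ and lies in $[G,(1+\beta)G]$. Its variance is at most $\beta^2\pi^2/4$. Take $\beta=\delta^{2/3}$ and average $\lceil4\delta^{-2/3}\rceil$ independent copies of $W$, all drawn from the same tables. The variance is at most $\delta^2\pi^2/16$, and the total cost is $\poly(N)\delta^{-2/3}$.
\end{proof}

\begin{lemma}
\label{lem:C}
Theorem~\ref{thm:approx} holds for type (C).
\end{lemma}
\begin{proof}
We may assume $d\ge2$. Two standard facts about $O(r)$ polynomials of fixed degree are used. On $\R^d$ they realise $O(r^d)$ sign vectors \citep{Pollack1993}. For $d=2$, their zero sets divide the plane into $O(r^2)$ faces, edges and vertices, on each of which all signs are constant. This subdivision can be built by a plane sweep in $O(r^2\log r)$ operations, after which any point can be located in it in $O(\log r)$ operations \citep{Sharir1995,Sarnak1986}.

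Write the event as $\{S\in\mathcal C\}$ and put
\[
g_k(z,s)=\QQ\Big(s+\sum_{l>k}a_l(Z_{l-1},Z_l)\in\mathcal C\,\Big|\,Z_k=z\Big).
\]
Fix an integer $r\ge2$ and let $K=r^d$. Starting from the point mass $\mu_0$ at $(Z_0,0)$, construct probability measures $\mu_1,\ldots,\mu_n$ on pairs $(z,s)$ as follows.
\begin{enumerate}
\item Replace each atom $(z,s)$ of $\mu_{k-1}$, of mass $w$, by the atoms $(z',s+a_k(z,z'))$ of masses $wP_k(z,z')$. Call the result $\nu_k$.
\item For each state $z$, simulate $r$ fresh independent continuations from $Z_k=z$, with sums $y_1,\ldots,y_r$. Partition the atoms $(z,s)$ of $\nu_k$ into $O(r^d)$ cells, such that the vector $(\one\{s+y_j\in\mathcal C\})_{j\le r}$ is constant on each cell.
\item From each cell $c$ of mass $w_c>0$, draw $K_c=\lceil Kw_c\rceil$ independent atoms according to $\nu_k(\cdot\mid c)$. Give each the mass $w_c/K_c$. These atoms form $\mu_k$.
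\end{enumerate}
The measure $\mu_k$ has at most $K+O(Nr^d)$ atoms. Hence every $\nu_k$ has at most $B=O(N^2r^d)$ atoms.

Step 1 gives $\nu_k(g_k)=\mu_{k-1}(g_{k-1})$, and step 3 is unbiased given $\nu_k$ and the cells. Thus $\mu_k(g_k)$ is a martingale starting at $\pi$. Its last value $\mu_n(\{s\in\mathcal C\})$ can be computed, and this is the estimator.

Let $\Delta_k$ be the largest difference between values of $g_k$ at two atoms in one cell. Given $\nu_k$ and the cells, the variance of the $k$th increment is at most
\[
\sum_c\frac{w_c^2\Delta_k^2}{K_c}\le\frac{\Delta_k^2}{K}.
\]
Consider two atoms $(z,s)$ and $(z,s')$ of $\nu_k$ whose values of $g_k$ differ by more than $x$. For each $j$ independently, exactly one of $s+y_j$ and $s'+y_j$ lies in $\mathcal C$ with probability more than $x$. So the two atoms share a cell with probability at most $e^{-rx}$, and $\PP(\Delta_k>x)\le B^2e^{-rx}$. With $x=2\log(Br)/r$ this gives $\E(\Delta_k^2)\le x^2+r^{-2}$. The estimator therefore has variance
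\[
O\big(n\,r^{-d-2}\log^2(Nr)\big),
\]
which is at most $\delta^2/16$ for some $r\le\poly(N)\delta^{-2/(d+2)}$.

Steps 1 and 3 cost $\poly(N)r^d$. Computing the vectors in step 2 directly and sorting them costs $\poly(N)r^{d+1}$. This gives $\kappa=2(d+1)/(d+2)$. For $d=2$, instead locate each atom in the subdivision defined by the translates $\mathcal C-y_1,\ldots,\mathcal C-y_r$, and use its parts as cells. The total cost is then $\poly(N)r^2\le\poly(N)/\delta$.
\end{proof}

\begin{lemma}
\label{lem:kernel}
Let $\xi=(\xi_1,\ldots,\xi_n)$ have independent coordinates, each with at most $v$ values. For every $L\ge1$ and every function $f$ of $\xi$, there is a function $\Phi_Lf(x^1,\ldots,x^L)$ of $L$ realisations of $\xi$ with the following properties.
\begin{enumerate}
\item[(a)] It is a linear combination of at most $(1+n(v+1))^{L-1}$ values of $f$, with fixed coefficients whose absolute values sum to at most $(2n+1)^{L-1}$. In each term, the argument of $f$ consists of $L$ fixed consecutive blocks, possibly empty. Block $j$ is copied from $x^j$, except that its last entry may be a constant.
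\item[(b)] Integrating out any one of $x^1,\ldots,x^L$, with the others held fixed, gives $\E f(\xi)$.
\end{enumerate}
Consequently, if $|f|\le1$ and $K$ independent copies of $\xi$ are drawn for each of the $L$ arguments, the average of $\Phi_Lf$ over all $K^L$ combinations has mean $\E f(\xi)$ and variance at most $(2n+1)^{2L-2}K^{-L}$.
\end{lemma}
\begin{proof}
Let $\Phi_1f=f$, and let each $\Phi_L$ leave a function of no coordinates unchanged. For $L\ge2$ write $x=x^1$ and define
\begin{align*}
f_k^x(y)&=f(x_{\le k},y)-\sum_u\PP(\xi_k=u)\,f(x_{<k},u,y),\\
\Phi_Lf(x^1,\ldots,x^L)&=f(x)-\sum_{k=1}^n(\Phi_{L-1}f_k^x)(x^2_{>k},\ldots,x^L_{>k}).
\end{align*}
Part (a) follows by induction on $L$.

For (b), note that $f_k^x(y)$ has mean zero in $x_k$ for every $y$, and that $\Phi_{L-1}$ is linear. Integrating out $x^1$ therefore gives $\E f(\xi)$. Integrating out another argument gives, by induction,
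\[
f(x)-\sum_{k=1}^n\Big\{\E(f(\xi)\mid\xi_{\le k}=x_{\le k})-\E(f(\xi)\mid\xi_{<k}=x_{<k})\Big\}=\E f(\xi).
\]
Finally, of two distinct combinations, the first uses a copy of $\xi$ that the second does not. Integrating out this copy shows that the two values of $\Phi_Lf$ are uncorrelated. The variance bound now follows from (a).
\end{proof}

\begin{lemma}
\label{lem:BD}
Theorem~\ref{thm:approx} holds for types (B) and (D).
\end{lemma}
\begin{proof}
Generate step $k$ of the chain by inversion from a uniform variable, and cut $[0,1]$ at the cumulative transition probabilities of all states. This writes $Z_k$ as a function of $Z_{k-1}$ and $\xi_k$, where the $\xi_k$ are independent with at most $N^2$ values. Let $f(\xi)$ be the indicator of the event, and apply Lemma~\ref{lem:kernel}. It remains to average each of the $\poly(N)$ terms in part (a) over the $K^L$ combinations.

\emph{Type (B).} Take $L=2$ and $K=\lceil4(2n+1)/\delta\rceil$. Fix a term, and group the $K$ first blocks by the state $z$ in which they end. For each $z$, run the $K$ second blocks from $z$. This gives two lists of partial sums $s,y\in\R^d$. The event fails exactly when every coordinate of $s+y$ is below $t$, or at most $t$ for the event $T>t$. Counting such pairs is dominance counting, which takes $O(K\log^dK)$ operations \citep{Bentley1980}. The total cost is $\poly(N)/\delta$.

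\emph{Type (D).} Take $L=3$. Fix a term and index the three lists of blocks by $i,j,l$. Fix also the states $z',z''$ at the ends of the first two blocks; there are at most $N^2$ choices. Run the second blocks from $z'$ and the third blocks from $z''$. Keep only first blocks ending in $z'$ and second blocks ending in $z''$. Every triple is kept for exactly one choice of $(z',z'')$.

Each summand of $T$ involves at most two blocks. On the triples kept, the event therefore has the form
\[
A_{ij}+B_{jl}+C_{il}\ge0 .
\]
The entries are integers of absolute value below $2^b$, with $b=O(N)$, and are computed in time $\poly(N)K^2$.

This inequality is now reduced to equalities, in the manner of \cite{VW2013}. Put
\[
\sigma_e=\lfloor A_{ij}/2^e\rfloor+\lfloor B_{jl}/2^e\rfloor+\lfloor C_{il}/2^e\rfloor .
\]
Then $\sigma_e=2\sigma_{e+1}+c_e$, where $c_e\in\{0,1,2,3\}$ is the sum of one binary digit of each entry. So $\sigma_e\ge0$ if and only if either $\sigma_{e+1}\ge0$, or $\sigma_{e+1}=-1$ and $c_e\ge2$. Since $\sigma_b\le0$,
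\begin{equation}
\label{eq:digits}
f=\one\{\sigma_b=0\}+\sum_{e=0}^{b-1}\one\{\sigma_{e+1}=-1\}\,\one\{c_e\ge2\}.
\end{equation}
Draw $q$ uniformly from the first $R$ primes, so that $q=O(R\log(2R))$. Define $\tilde f$ by replacing the equalities in \eqref{eq:digits} with congruences modulo $q$. A non-zero integer of $O(N)$ bits has $O(N)$ prime divisors, and $|f-\tilde f|\le b+1$. Hence for every triple
\begin{equation}
\label{eq:hash}
\E_q(f-\tilde f)^2\le\poly(N)/R .
\end{equation}

The sum of $\tilde f$ over all triples can be computed exactly. Fix $e$ and one of the four patterns of three digits with $c_e\ge2$. Form the matrix with entries $X^{\lfloor A_{ij}/2^{e+1}\rfloor}$ in the ring $\mathbb Z[X]/(X^q-1)$, setting an entry to zero if its digit does not match the pattern. Do the same for $B$, and multiply the two matrices. For each $(i,l)$ at which the digit of $C_{il}$ matches, read off the coefficient of $X^{-1-\lfloor C_{il}/2^{e+1}\rfloor}$, and add up these coefficients. The first term of \eqref{eq:digits} is handled likewise. With the fast Fourier transform, the cost is $\poly(N)RK^\omega$.

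To the exact average of $\tilde f$, add the mean of $f-\tilde f$ over $\lceil K^3/R\rceil$ independent uniform triples. Given the lists, the result is unbiased for the average of $f$, and by \eqref{eq:hash} its variance is at most $\poly(N)K^{-3}$. Combining the terms by Lemma~\ref{lem:kernel} gives an unbiased estimator of $\pi$ with variance at most $\poly(N)K^{-3}$. Thus some $K\le\poly(N)\delta^{-2/3}$ suffices. With $R=\lceil K^{(3-\omega)/2}\rceil$, the total cost is
\[
\poly(N)\,(RK^\omega+K^3/R)\le\poly(N)\,K^{(3+\omega)/2}\le\poly(N)\,\delta^{-1-\omega/3}.\qedhere
\]
\end{proof}

The last lemma is a standard fact about majorities. It is needed for the lower bounds.

\begin{lemma}
\label{lem:bits}
Let $\bar b$ be the mean of $K$ independent fair bits. Suppose an algorithm reads $\tau$ of them and decides whether $\bar b\le\theta$ for a given $\theta$.
\begin{enumerate}
\item[(a)] If it never errs and $\theta\in[1/4,3/4]$, then $\tau\ge K/4$.
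\item[(b)] For each $\epsilon<1/2$ there is a $\gamma>0$ such that the following holds for large $K$. If the error probability is at most $\epsilon$ and $|\theta-1/2|\le\gamma K^{-1/2}$, then $\PP(\tau>\gamma K)\ge\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the algorithm must have seen more than $\theta K$ ones or at least $(1-\theta)K$ zeros.

For (b), let $\gamma\le1/2$ and interrupt the algorithm after $\lfloor\gamma K\rfloor$ reads. Let $Y$ be the sum of the centred bits read. By optional stopping, $\E(Y^2)\le\gamma K/4$. At least $K/2$ bits are unread. Their sum is conditionally a symmetric binomial variable with point probabilities $O(K^{-1/2})$. The conditional probability of $\bar b\le\theta$ is thus within $C(|Y|K^{-1/2}+\gamma+K^{-1/2})$ of $1/2$, for an absolute constant $C$. It follows that
\[
\epsilon\ge\tfrac12\PP(\tau\le\gamma K)-C(\sqrt\gamma+\gamma+K^{-1/2}).
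\]
This gives the claim for small $\gamma$ and large $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on the data and the thresholds. Let $\mathcal G$ be the event that all computed intervals are correct. There are at most $2mJ$ of them, so $\PP(\mathcal G^c)\le\epsilon/M$. At stage $J$ the intervals have length at most $1/(2M)$, and step 2 reduces them to points. The algorithm therefore always stops by stage $J$. On $\mathcal G$, at termination, $p_i\le\alpha_k$ holds if and only if $u_i\le\alpha_k$. The output is then $h(p)$.

Let $\kappa$ be the largest exponent of the routines in use. Put
\[
D_i=\min_k|p_i-\alpha_k|,\qquad W_i=\min(1/D_i,M)\ge1 .
\]
On $\mathcal G$, stage $j$ is run for hypothesis $i$ only if $D_i\le2^{1-j}$. Since also $2^j\le4M$, this implies $2^j\le4W_i$. The costs of the stages form a geometric series. Hence, for some $\Lambda\le\poly(N)\log(2m/\epsilon)$,
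\begin{equation}
\label{eq:cost}
\tau\le\Lambda\sum_{i=1}^mW_i^\kappa\quad\text{on }\mathcal G,
\qquad\text{and}\qquad\tau\le\Lambda mM^\kappa\quad\text{always}.
\end{equation}
Condition~\ref{cond:p} gives $U\ge1$ and $\PP(W_i>x)\le mU/x$ for $1\le x\le M$. Therefore
\begin{equation}
\label{eq:W}
\E(W_i)\le1+mU\log M\le2mUN .
\end{equation}
For the types in the theorem, $\kappa\le1$. So \eqref{eq:cost} and \eqref{eq:W} give $\E(\tau)\le2\Lambda m^2UN+\Lambda m\epsilon$.

For the last statement, use the deterministic routine of Lemma~\ref{lem:A}. Its intervals have length at most $\delta$ and are always correct. The same argument applies with $\kappa=1$ and $\Lambda\le\poly(N)\log(2m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Extend $h$ to $[0,\infty)^m$ by the same definition. The procedure with thresholds $\lambda\alpha_k$ is then $h_\lambda(x)=h(x/\lambda)$. Run the stages with the deterministic routine, and intersect each new interval for $p_i$ with the previous one. Following \cite{GandyHahn2014}, replace the rule in step 3 as follows. After each stage, reject the hypotheses in $h_\lambda(u)$, retain those outside $h_\lambda(l)$, and keep the rest active. Since $l\le p\le u$, all these decisions are correct.

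Consider the box $[l,u]$ after stage $j$. The boxes are nested. So for every $x\in[l,u]$, a hypothesis rejected earlier belongs to $h_\lambda(x)$, and a hypothesis retained earlier does not. Moving the coordinates of the former to $l_i$ and those of the latter to $u_i$ thus leaves $h_\lambda(x)$ unchanged. Consequently, on the box, $h_\lambda$ does not depend on the coordinates decided earlier. In evaluating $h_\lambda(l)$ and $h_\lambda(u)$, these coordinates may be replaced by $p_i$.

All other coordinates have just been refined, and satisfy $u_i\le(1+\delta)l_i$ with $\delta=2^{-j}$. By monotonicity,
\[
h_\lambda(l)\setminus h_\lambda(u)\subseteq h_{\lambda(1+\delta)}(p)\setminus h_{\lambda/(1+\delta)}(p).
\]
At stage $J$ this holds with $\delta=0$, so the algorithm terminates.

Let $\lambda_i=\inf\{\lambda'>0:i\in h_{\lambda'}(p)\}$, which does not depend on $\lambda$. If $i$ is active after stage $j$, the inclusion gives $\lambda/(1+\delta)\le\lambda_i\le\lambda(1+\delta)$, and hence $|\lambda-\lambda_i|\le2^{-j}$. This event has probability at most $2^{1-j}/\eta$. Stage $j+1$ costs $\poly(N)2^j$ for each active hypothesis, so its expected cost is at most $\poly(N)m/\eta$. Evaluating $h_\lambda(l)$ and $h_\lambda(u)$ costs $O(m\log(2m))$. Summing over the $J=O(N)$ stages completes the proof.
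\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}
\begin{proof}
The proof of correctness and the bounds \eqref{eq:cost} and \eqref{eq:W} did not use $\kappa\le1$. They give
\[
\E(\tau^{1/\kappa})\le(\Lambda m)^{1/\kappa}\Big\{\E\big(\max_iW_i\big)+M\,\PP(\mathcal G^c)\Big\}
\le(\Lambda m)^{1/\kappa}(2m^2UN+1).
\]
This proves (a).

For (b), let $b_0,\ldots,b_{K-1}$ be independent fair bits with mean $\bar b$. Under $\QQ$, let $X$ be uniform on $\{0,\ldots,K-1\}$. In both constructions below, $t$ is drawn from the law of $T$ given the bits, and $V$ is uniform. The p-value is then uniform. Each evaluation reveals at most one of the bits.

For (i), take $T=b_X$. The event $t=1$ has probability $\bar b$ given the bits, and on it $p=V\bar b$. The algorithm must then decide whether $\bar b\le\theta$, where $\theta=\alpha/V$. Since $\alpha<1/2$, the event $|\theta-1/2|\le\gamma K^{-1/2}$ has probability at least a constant times $K^{-1/2}$. For each such $\theta$ and large $K$, Lemma~\ref{lem:bits}(b) gives
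\[
\PP(t=1,\ \tau>\gamma K\mid\theta)\ge\tfrac14\{\gamma-\PP(\bar b<1/4)\}\ge\gamma/8 .
\]
Hence $\E(\tau^r)\ge cK^{r-1/2}$.

For (ii) and (iii), let $K'$ be the least power of two with $\alpha K'\ge2K$. Let $Y$ be uniform on $\{0,\ldots,K'-1\}$ and independent of $X$, and take
\[
T=2X+b_X+Y .
\]
This is of type (A) with $N=O(\log K)$. Indeed, one adds up the binary digits of $X$ with their place values, applies the increasing map $s\mapsto2s+b_s$, and then adds the digits of $Y$ in the same way. Here $b_s=0$ outside $\{0,\ldots,K-1\}$, and all maps are truncated at $\pm2^N$.

For $2K\le t\le K'-1$ and any values of the bits,
\[
\QQ(T=t)=\frac1{K'},\qquad p=\frac{K'+K-2-t+V+\bar b}{K'} .
\]
Put $\theta=t-V-(1-\alpha)K'-K+2$. If $\theta\in[0,1]$, then $t$ lies in the stated range, and $p\le\alpha$ is equivalent to $\bar b\le\theta$. Given the bits, $\theta$ has the constant density $1/K'$ on $[0,1]$. So, given any $\theta\in[0,1]$, the bits are still independent and fair.

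Without error, Lemma~\ref{lem:bits}(a) gives $\PP(\tau\ge K/4)\ge1/(2K')$. With error at most $\epsilon$, Lemma~\ref{lem:bits}(b) gives $\PP(\tau>\gamma K)\ge2\gamma^2K^{-1/2}/K'$. Since $K'\le4K/\alpha$, these bounds prove (ii) and (iii).
\end{proof}

\end{document}
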